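# Noise-Proof FDR Control over Networks: A Cube-Root Law for Greedy Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy interval aggregation lets $N$ sites share one false discovery rate (FDR) budget by admitting the densest p-value intervals in the network first. We ask whether a site can obtain more discoveries by adding noise to its own p-values while keeping its nulls exactly uniform. It can, and in equilibrium the benefit of sharing the budget disappears. We then determine the cost of removing this incentive.

Our procedure, *apportioned greedy aggregation*, controls the FDR and is noise-proof at every sample size $m$. It communicates $O((N+\sqrt m)\log m)$ bits. Asymptotically it makes at least a fraction $1/\gamma$ of the discoveries of the optimal rule at level $\alpha/\kappa$, for any chosen pair on the curve
$$(\kappa-1)^{1/3}+(\gamma-1)^{1/3}=1 .$$
The curve is sharp among procedures that control the marginal FDR in the limit, whatever they communicate. At equal levels the best fraction is exactly $1/2$, for every $\alpha$ and every $N\ge2$. Each interior point is optimal as $N\to\infty$ when $\alpha$ is below an explicit threshold. For example, $8/9$ is the best fraction against level $8\alpha/9$ for all $\alpha\le3/8$.

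## 1 Introduction

### 1.1 The problem: sites that count their own discoveries

Laboratories in a consortium may agree on one error rate, yet each is credited with the discoveries made on its own hypotheses. Each also decides how its p-values are computed. The center can require uniform null p-values, but it can hardly require that a site use its most informative test.

This matters because an efficient network moves error budget between sites. A very safe discovery uses less than its allowance $\alpha$ of false discoveries, and the center spends the surplus wherever it buys the most. The site that produced the surplus would prefer to keep it.

### 1.2 Greedy aggregation and its incentive to add noise

The greedy aggregation of Pournaderi and Xiang (2023) ranks p-value intervals across sites by estimated local false discovery rate (lfdr), and is asymptotically optimal among interval rules. Pournaderi (2026) gives variants with finite-sample FDR control. Both papers treat the p-value distributions as given.

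Suppose that a site fixes a number $s$ and replaces each of its p-values in $[0,s]$ by a fresh uniform draw from $[0,s]$. We call this *flattening*. Null p-values remain independent and uniform, so the finite-sample FDR guarantees still apply. However, the site's strong signals can now be rejected only together with its weak ones.

Call a procedure *noise-proof* if no such randomization increases a site's expected number of discoveries. How much power can a noise-proof procedure have?

### 1.3 Contributions

For $\tau\in[0,1]$ put
$$\kappa=1+\tau^3,\qquad \gamma=1+(1-\tau)^3. \tag{1}$$

1. **A noise-proof procedure (Section 3).** The greedy ranking decides only how many discoveries the network makes. A separate rule divides them among the sites. Theorem 3 proves FDR control and noise-proofness at every $m$, the latter also against coalitions. It guarantees a fraction $1/\gamma$ of the optimum at level $\alpha/\kappa$.

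2. **A matching impossibility result (Section 4).** Theorem 4 shows that this fraction is the best possible in the ranges given in Table 1. This holds even if the center receives every p-value and guards only against flattening.

3. **The cost of ignoring the incentive (Section 5).** Under the optimal rule, every equilibrium leaves each site with exactly what it could discover alone (Proposition 5). The total can be an arbitrarily small fraction of the optimum.

**Table 1.** Points on the curve (1). The last four rows are optimal as $N\to\infty$.

| $\tau$ | Level of the benchmark | Fraction guaranteed | Optimal for |
|---|---|---|---|
| $0$ | $\alpha$ | $1/2$ | all $\alpha$, all $N\ge2$ |
| $1/3$ | $27\alpha/28$ | $27/35$ | $\alpha\le16/27$ |
| $1/2$ | $8\alpha/9$ | $8/9$ | $\alpha\le3/8$ |
| $2/3$ | $27\alpha/35$ | $27/28$ | $\alpha\le5/27$ |
| $1$ | $\alpha/2$ | $1$ | the limit $\alpha\to0$ |

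**Sources of the ingredients.** The network model and the interval counts come from the two papers above. Flattening is the pooling strategy of Bayesian persuasion (Kamenica and Gentzkow, 2011). Awarding a fixed number of items in order of priority is the divisor method of apportionment (Balinski and Young, 1982). Lemma 9 is due to Rinott (1973). To our knowledge, the question, the price (3) and the curve (1) are new.

### 1.4 A running example: two sites

Take $\alpha=0.2$. Site A has 1000 hypotheses with lfdr $0$ and many with lfdr $0.3$. Site B has many with lfdr $0.25$. The optimal rule makes 1000 discoveries at A and spends their surplus on 4000 at B.

Now let A flatten its best 3000 p-values. They acquire the common lfdr $0.2$ and are all admitted, leaving no surplus for B. The expected number of true discoveries at A rises from 1000 to 2400, while the network's discoveries fall from 5000 to 3000.

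### 1.5 Related work

Cai and Sun (2009) showed that a common lfdr threshold is optimal for grouped hypotheses. Rules based on the lfdr are known to be non-monotone in the p-values; Mostow, Ignatiadis and Xiang (2026) discuss this for the support line procedure. The BH procedure of Benjamini and Hochberg (1995) is monotone, but pooled BH guarantees no positive fraction of the network optimum (Section 5).

Work on incentives in testing studies agents who decide whether to take part or which contract to accept (Bates et al., 2023; Shi, Wainwright and Bates, 2025; Chugg, Jordan and Ramdas, 2026). Our sites instead choose how informative to be, and there are no payments.

The closest model is competitive information disclosure (Au and Kawai, 2020). Banerjee et al. (2025) prove a constant price of anarchy when a receiver selects a fixed number of senders by posterior mean. They also show that it can be unbounded when values are negative, and Proposition 5 is an FDR counterpart of that observation. Their selection rule is fixed, whereas we optimize over rules. Rationing suppliers to preserve incentives also appears in budget-feasible procurement (Anari, Goel and Nikzad, 2014), where payments are available.

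## 2 Observations, assumptions, and criteria

Site $i$ holds $m_i$ p-values, and $m=\sum_im_i$. It makes $R_i$ discoveries, of which $V_i$ are false. We write $R=\sum_iR_i$, $V=\sum_iV_i$, $\mathrm{FDP}=V/(R\vee1)$ and $\mathrm{FDR}=\mathbb E[\mathrm{FDP}]$. The target is $\alpha\in(0,1)$, and $\nu$ is the uniform law on $[0,1]$.

**Assumption 1 (Random-site model).** The $m$ hypotheses are i.i.d. Each belongs to site $i$ with probability $q_i>0$ and is then null with probability $r_i$. Its p-value has law $\nu$ if it is null and $F_i$ otherwise.

Put $G_i=r_i\nu+(1-r_i)F_i$ and $\pi_i=q_ir_i$. The network is *identifiable* if $\inf_IF_i(I)/\nu(I)=0$ at each site with $r_i<1$, where $I$ ranges over intervals of positive length. It is *regular* if, in addition, each $F_i$ has a concave CDF on $[0,1]$. An atom at $0$ is allowed.

**Noise.** A *noise* is a Markov kernel $Q$ on $[0,1]$ that preserves $\nu$, applied independently to each p-value of a site. It may depend on the laws and the site sizes, but is chosen before the p-values are seen. A procedure is *noise-proof* if a site with concave $F_i$ cannot increase $\mathbb E R_i$ by any noise, whatever the laws at the other sites. Concavity says that the site's p-values are already in likelihood-ratio order, so that a kernel cannot improve them by re-sorting.

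**The benchmark.** The *cost curve* of site $i$ is
$$C_i(x)=\min\Big\{\pi_i\!\int\!\phi\,d\nu\;:\;0\le\phi\le1,\ \ q_i\!\int\!\phi\,dG_i=x\Big\},\qquad 0\le x\le q_i .$$
It is the least null mass in a rejected mass $x$. The curve is convex, and its slope is the lfdr of the last hypothesis rejected. The optimal discovery rate at level $a$ is
$$R^*(a)=\sup\Big\{\sum_ix_i:\ \sum_iC_i(x_i)<a\sum_ix_i\Big\},\qquad \sup\emptyset=0 .$$
Admitting mass in increasing order of slope solves this problem. This is the population form of greedy aggregation.

**Efficiency and validity.** Limits in $m$ are taken with the network fixed. A procedure has *efficiency at least $\rho$ against level $a$* if $\liminf\mathbb ER/m\ge\rho R^*(a)$ on every regular network with $N$ sites. It is *asymptotically valid* if $\limsup\mathbb E[V-\alpha R]/m\le0$ on every such network.

Asymptotic validity is marginal FDR control in the limit. It makes at least a fraction $1-\alpha$ of the expected discoveries true, and it holds whenever $\mathrm{FDP}\le\alpha+o_P(1)$. It excludes gambles such as rejecting everything with probability $\alpha$. Such gambles can beat $R^*$ itself under the bare FDR constraint (Nie and Wu, 2023).

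## 3 Apportioned greedy aggregation

### 3.1 Idea

Noise raises a site's cost curve, but it can lower the curve's slope at some points. The greedy ranks by slope and so can be manipulated. We rank by a price that increases with the *values* of the curve. Noise then raises all of the site's prices, and it can only reduce the total number of discoveries on offer. The difficulty is to find a price of this kind that stays close enough to the slope.

### 3.2 The procedure

**Algorithm 2 (Apportioned greedy aggregation).** Fix $\tau\in[0,1]$, take $\kappa,\gamma$ from (1), and let $\eta=\alpha/m$. Empty sites are ignored.

1. **Counts.** Site $i$ divides $[0,1]$ into $K_i=\lceil m_i/\sqrt m\,\rceil$ equal cells and uploads their counts. Let $S_i(j)$ be the sum of its $j$ largest counts, interpolated linearly on $[0,K_i]$.

2. **Cost curves.** The center computes
$$d_i=\tfrac12\sqrt{K_im_i}+\sqrt{\tfrac12m_i\log(N/\eta)},\qquad u_i=m_i\wedge\min_{j=0,\dots,K_i-1}\frac{m_i-S_i(j)+d_i}{1-j/K_i},$$
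and the convex piecewise linear curves
$$\widehat C_i(z)=\frac{u_i}{K_i}\min\{j\in[0,K_i]:S_i(j)\ge z\},\qquad0\le z\le m_i .$$
Here $u_i$ is an upper confidence bound for the site's number of nulls. Put $D=\sum_i(d_i+m_i/K_i)$.

3. **Total.** Let $\widehat C(z)=\min\{\sum_i\widehat C_i(z_i):\sum_iz_i=z\}$, with $\widehat C(z)=\infty$ for $z>m$. This is the greedy's estimate of the number of nulls among its first $z$ discoveries. Let $H$ be the largest integer $h\ge1$ with
$$\frac\kappa\gamma\,\widehat C\big(\gamma(h+N)\big)+D\le(\alpha-\eta)h, \tag{2}$$
and let $H=0$ if there is none.

4. **Apportionment.** For each integer $k$ with $1\le k<m_i/\gamma$, site $i$ has a claim with price
$$\beta_i(k)=\inf_{\gamma k<s\le m_i}\ \frac{\widehat C_i(s)}{s}\cdot\frac{\kappa s-\gamma k}{s-\gamma k}. \tag{3}$$
Grant the $H$ cheapest claims, breaking ties by $i$ and then by $k$. Let $R_i$ be the number granted to site $i$.

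5. **Output.** Site $i$ rejects $R_i$ p-values, taking its cells in decreasing order of count. In the last cell used it takes the smallest p-values first.

Step 4 is well defined. There are at least $m/\gamma-N$ claims, and (2) forces $H\le m/\gamma-N$ when $H\ge1$. Also $\beta_i(k)$ is nondecreasing in $k$, so site $i$ is granted exactly its claims $1,\dots,R_i$.

For $\tau=0$ the price is simply $\widehat C_i(2k)/(2k)$. A site's $k$th discovery is then priced at the estimated FDP of its best $2k$.

### 3.3 Main result

**Theorem 3 (Validity, noise-proofness and power).** For every $\tau\in[0,1]$, $N$ and $m$, Algorithm 2 has the following properties.

(a) Suppose that, given the site sizes and null sets, the null p-values within each site are independent uniforms. Then $\mathbb P(\mathrm{FDP}>\alpha-\eta)\le\eta$. In particular, $\mathrm{FDR}\le\alpha$ and the procedure is asymptotically valid.

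(b) Under Assumption 1, let each site in a set $\mathcal S$ apply a noise. Suppose that, for each $i\in\mathcal S$, either $F_i$ is concave or the kernel depends on a p-value only through its cell. Then $\mathbb E\sum_{i\in\mathcal S}R_i$ does not increase. In particular, the procedure is noise-proof.

(c) On every data set, $R\ge z/\gamma-N-1$ for every $z$ with
$$\kappa\,\widehat C(z)+\gamma(D+N+1)\le(\alpha-\eta)z. \tag{4}$$
Under Assumption 1, on every identifiable network,
$$\liminf_{m\to\infty}\frac Rm\ \ge\ \frac{R^*(\alpha/\kappa)}{\gamma}\qquad\text{almost surely.}$$

The proof is in Appendix A.

**Why it works.** The slope $\beta$ of a convex curve at $k$ satisfies $C(k)+\beta(z-k)\le C(z)$ for all $z$. Summing this over the sites proves that the greedy is optimal. The price (3) satisfies the relaxed inequality
$$\gamma C(k)+\beta(z-\gamma k)\le\kappa C(z)\qquad\text{for all }z .$$
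For $z\ge\gamma k$ this follows quickly from the definition. For $z<\gamma k$ it reduces to Hölder's inequality with three factors, which is the source of the cube roots. Summing it bounds the cost of the apportioned discoveries by the first term of (2).

### 3.4 Communication

One round establishes $m$. In a second, the sites upload at most $\sqrt m+N$ counts in total, and each receives the integer $R_i$. The cost is $O((N+\sqrt m)\log m)$ bits, as for budgeted BONuS-GA (Pournaderi, 2026).

## 4 The curve cannot be improved

Call a procedure *asymptotically flattening-proof* if, on every regular network, any fixed flattening by one site increases its $\mathbb ER_i$ by at most $o(m)$. Every noise-proof procedure has this property. The procedures in the next theorem may be randomized, see all reported p-values, and know every $q_i$ and $\pi_i$.

**Theorem 4 (Impossibility).** Consider an asymptotically valid, asymptotically flattening-proof procedure for $N$ sites.

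(a) If $N\ge2$, its efficiency against level $\alpha$ is at most $1/2$.

(b) If $\tau\in(0,1)$ and $\alpha\le(1+\tau)(1-\tau)^2$, its efficiency against level $\alpha/\kappa$ is at most $1/\gamma+O(N^{-1/2})$ as $N\to\infty$. The implied constant depends only on $\tau$.

The proof is in Appendix B. Part (b) also shows that the factor $2$ in the last row of Table 1 cannot be replaced by a smaller constant valid for all $\alpha$ and $N$.

**The hard networks.** For $t\in[0,1)$ and $\ell\in(0,1]$ put
$$r=\frac{1+\ell(1-t)}2,\qquad s=\frac{\ell(1-t)}{2r}.$$
Let $G_{t,\ell}$ be the law with null proportion $r$ that has an atom of mass $t/2$ at $0$, density $r/\ell$ on $(0,s]$, and density $r$ on $(s,1]$. These three parts have masses $t/2$, $(1-t)/2$, $1/2$ and lfdr values $0$, $\ell$, $1$. Networks built from these laws are regular, and

$$\text{flattening }[0,s]\text{ turns }G_{t,\ell}\text{ into }G_{0,\ell(1-t)}. \tag{5}$$

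The center would like to reject only the atom at a site with law $G_{t,\ell}$, and all of $[0,s]$ at an honest site with law $G_{0,\ell(1-t)}$. The first site can imitate the second, so it must be given at least as many discoveries.

## 5 Why the optimal rule unravels

Consider the population game in which each site chooses a noise and the center learns the resulting cost curves $\widetilde C_i$. The center maximizes $\sum_ix_i$ subject to $\sum_i\widetilde C_i(x_i)\le\alpha\sum_ix_i$, with any rule for ties. Site $i$ receives the payoff $x_i$. Let
$$a_i=\max\{x:C_i(x)\le\alpha x\}$$
be what the site could discover alone.

**Proposition 5 (Unraveling).** Suppose that $r_i>\alpha$ and $C_i'(0)\ne\alpha$ at every site. Then the game has a pure Nash equilibrium, and every pure Nash equilibrium has $x_i=a_i$ for all $i$.

The proof is in Appendix C.

The loss can be nearly total. Take two equal sites with laws $G_{t,1}$ and $G_{0,\alpha(1+t)}$, where $t$ is small. Then $a_1=t/(4(1-\alpha))$ and $a_2=0$. The atom at the first site pays for the whole signal region of the second, so $R^*(\alpha)\ge1/4$. The ratio tends to $0$ with $t$.

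The two obvious remedies do poorly by the same standard.

- **Holding each site to level $\alpha$.** In this example $R^*(\alpha/\kappa)\sim t/(4(1-1/\kappa))$ for $\kappa>1$. The efficiency against $\alpha/\kappa$ is therefore at most $(1-1/\kappa)/(1-\alpha)$. At $\kappa=9/8$ this is $1/(9(1-\alpha))$, against $8/9$ for Algorithm 2.
- **Pooled BH.** Its efficiency is $0$ against every level $a$. Take one site with law $G_{0,\ell}$, $\ell<a$, and small share $q$, and let the other sites be null. The pooled density is at most $1+q/\ell<1/\alpha$, so BH makes $o(m)$ discoveries. Yet $R^*(a)\ge q/2$.

## 6 Discussion

A network can share its error budget without rewarding sites for degrading their data, and (1) gives the worst-case price of doing so. Three limitations remain.

**The range of sharpness.** We have not determined the best efficiency for fixed $N$ when $\tau>0$, or for $\alpha>(1+\tau)(1-\tau)^2$. In the latter range $(1-\tau)^3<\alpha^{3/2}$, so Algorithm 2 already guarantees more than $1-\alpha^{3/2}$ of the benchmark.

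**Easy networks and small samples.** The procedure is optimal in the worst case, and it can leave part of $\alpha$ unspent on easy networks. For fixed $N$ its margin $D$ has order $m^{3/4}$, which is large at the sample sizes simulated by Pournaderi (2026). We make no claim about its power at those sizes.

**Other objectives and deviations.** Our sites maximize their number of discoveries and keep their p-values valid. Theorem 3(b) does not cover sites that value only true discoveries, merge with one another, or falsify data.

## Appendix A. Proof of Theorem 3

**Lemma 6 (The price is an approximate slope).** Let $C\ge0$ be convex and piecewise linear on $[0,n]$, with $C(0)=0$. Let $k>0$ satisfy $x:=\gamma k<n$, and put
$$\beta=\inf_{x<s\le n}\frac{C(s)}s\cdot\frac{\kappa s-x}{s-x}.$$
Then $\gamma C(k)+\beta(z-x)\le\kappa C(z)$ for every $z\in[0,n]$.

**Proof.** First let $z\ge x$. Since $z\ge k$, convexity gives $\gamma C(k)\le xC(z)/z$. Also $\beta(z-x)\le(\kappa z-x)C(z)/z$, by definition if $z>x$ and trivially if $z=x$. Adding the two inequalities proves the claim.

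Now let $z<x$. It suffices to show, for each $s\in(x,n]$, that
$$\frac{\gamma C(k)-\kappa C(z)}{x-z}\le\frac{C(s)}s\cdot\frac{\kappa s-x}{s-x}. \tag{6}$$
Both sides are linear in $C$, and $C$ is a nonnegative combination of functions $(\cdot-t)_+$ with $t\ge0$. We may therefore take $C=(\cdot-t)_+$ and rescale so that $s=1$.

If $t\ge k$, the left side is at most $0$ and (6) holds. So let $t<k$, which gives $t<x<1$. As $\kappa\ge1$, the left side is at most
$$\frac{x-\gamma t-(z-t)_+}{x-z}.$$
This expression increases in $z$ on $[0,t]$. On $[t,x)$ it equals $1-(\gamma-1)t/(x-z)$, which is nonincreasing in $z$. It is therefore at most $1-(\gamma-1)t/(x-t)$.

The right side of (6) equals $1-t+(\kappa-1)(1-t)/(1-x)$. Thus (6) holds for $t=0$. For $t>0$ it follows from
$$\frac{\gamma-1}{x-t}+\frac{(\kappa-1)(1-t)}{t(1-x)}\ge1. \tag{7}$$
Put $v=(x-t)/(1-t)\in(0,1)$. The left side of (7) equals
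$$\Big(\frac{\gamma-1}{v(1-t)}+\frac{\kappa-1}{(1-v)t}\Big)\big(v+(1-v)\big)\big((1-t)+t\big).$$
By Hölder's inequality this is at least $\big((\gamma-1)^{1/3}+(\kappa-1)^{1/3}\big)^3=1$. ∎

**Lemma 7 (Cost of the apportionment).** If $H\ge1$, then
$$\gamma\sum_i\widehat C_i(R_i)\le\kappa\,\widehat C\big(\gamma(H+N)\big).$$

**Proof.** Let $\beta\ge0$ be the price of the last claim granted. Fix $i$ and write $k=R_i$. We show that, for all $z\in[0,m_i]$,
$$\gamma\widehat C_i(k)+\beta\big(z-\gamma(k+1)\big)\le\kappa\widehat C_i(z). \tag{8}$$

- If $z>\gamma(k+1)$, then claim $k+1$ exists and was refused, so $\beta\le\beta_i(k+1)$. Apply Lemma 6 at $k+1$ and use $\widehat C_i(k)\le\widehat C_i(k+1)$.
- If $z\le\gamma(k+1)$ and $k=0$, the left side of (8) is at most $0$.
- If $z\le\gamma(k+1)$ and $k\ge1$, then $\beta\ge\beta_i(k)\ge0$. Hence $\beta(z-\gamma(k+1))\le\beta_i(k)(z-\gamma k)$, and Lemma 6 applies at $k$.

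Now sum (8) at points $z_i$ that attain $\widehat C(\gamma(H+N))$. The terms containing $\beta$ have a nonnegative sum and can be dropped. ∎

**Proof of Theorem 3(a).** Condition on the site sizes and null sets, and let $n_i$ be the number of nulls at site $i$. Let $Z_i$ be the largest absolute difference, over unions $\Gamma$ of cells, between the null count in $\Gamma$ and $n_i\nu(\Gamma)$.

The variable $Z_i$ is half the sum of the absolute deviations of the $K_i$ null cell counts. Each count has variance at most $n_i/K_i$, so $\mathbb EZ_i\le\frac12\sqrt{K_in_i}$. Moving one null changes $Z_i$ by at most $1$. The bounded-differences inequality therefore gives $\mathbb P(Z_i>d_i)\le\eta/N$.

Suppose that $Z_i\le d_i$ for all $i$. The $K_i-j$ emptiest cells then contain at least $n_i(1-j/K_i)-d_i$ p-values, so $u_i\ge n_i$. The rejections at site $i$ lie in $\lceil j_i\rceil$ cells, where $j_i=\min\{j:S_i(j)\ge R_i\}$. Hence
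$$V_i\le n_i\frac{j_i+1}{K_i}+d_i\le\widehat C_i(R_i)+\frac{m_i}{K_i}+d_i .$$
If $H\ge1$, Lemma 7 and (2) give $V\le(\alpha-\eta)H=(\alpha-\eta)R$. If $H=0$, the FDP is $0$.

The exceptional event has probability at most $\eta$. Thus $\mathrm{FDR}\le\alpha$ and $\mathbb E[V-\alpha R]\le\eta m=\alpha$. ∎

For vectors with the same sum, $p$ *majorizes* $p'$ if, for each $j$, the $j$ largest entries of $p$ sum to at least as much as those of $p'$.

**Lemma 8 (Monotonicity).** If the count vector of a site $i\in\mathcal S$ is replaced by one that majorizes it, then $\sum_{l\in\mathcal S}R_l$ does not decrease.

**Proof.** All changes below are meant weakly. The function $S_i$ increases, so $u_i$, $\widehat C_i$, $\widehat C$ and every $\beta_i(k)$ decrease. The margin $D$ is unchanged, so $H$ increases.

Every claim of a site outside $\mathcal S$ keeps its price, so its position in the ordered list can only move later. Any initial segment of the list of a given length therefore contains at least as many claims from $\mathcal S$ as before. Increasing $H$ lengthens the segment granted. ∎

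**Lemma 9 (Rinott, 1973).** Let $f$ be a symmetric function of a multinomial count vector that is nondecreasing under majorization. Then $\mathbb Ef$ is nondecreasing under majorization of the cell probabilities.

**Proof.** A majorized probability vector is reached, up to permutation, by finitely many steps that move two coordinates toward each other while keeping their sum. So consider two cells, and condition on all the other counts. The two counts are $X$ and $n-X$ with $X\sim\mathrm{Bin}(n,\theta)$, where we may take $\theta\ge1/2$. The function $f$ is nondecreasing in $\max(X,n-X)$.

For an integer $k$ with $n/2<k\le n$, the derivative of $\mathbb P(\max(X,n-X)\ge k)$ in $\theta$ is
$$n\binom{n-1}{k-1}\big[\theta^{k-1}(1-\theta)^{n-k}-(1-\theta)^{k-1}\theta^{n-k}\big].$$
This is nonnegative because $k-1\ge n-k$. ∎

**Proof of Theorem 3(b).** Given the site sizes, the count vectors are independent multinomials. Let $p$ and $p'$ be the cell probabilities at a site $i\in\mathcal S$ without and with its noise $Q$. We show that $p$ majorizes $p'$.

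If $Q$ depends only on the cell, then $p'$ is the image of $p$ under a doubly stochastic matrix, which suffices.

If $F_i$ is concave, let $\Gamma$ be a union of $j\ge1$ cells. The function $\phi(y)=Q(y,\Gamma)$ takes values in $[0,1]$ and satisfies $\int\phi\,d\nu=j/K_i$. Apart from a possible atom at $0$, the law $G_i$ has a nonincreasing density. Hence
$$\int\phi\,dG_i\le G_i([0,j/K_i])=p_1+\dots+p_j,$$
as required.

Now apply Lemmas 8 and 9 to the sites of $\mathcal S$ one at a time, conditioning on the counts of the other sites. ∎

**Proof of Theorem 3(c).** Let $z$ satisfy (4) and put $h=\lfloor z/\gamma\rfloor-N$. Since $\widehat C$ is nondecreasing,
$$\frac\kappa\gamma\widehat C(\gamma(h+N))+D\le(\alpha-\eta)\frac z\gamma-(N+1)\le(\alpha-\eta)h .$$
As $D>0$, this forces $h\ge1$. So $H\ge h$, which is the first claim.

For the limit, note that almost surely $K_i\to\infty$ and $D=o(m)$. Fix an interval $I$. The cells contained in $I$ have total length tending to $\nu(I)$, and they hold at most $mq_iG_i(I)+o(m)$ p-values. Therefore $\limsup u_i/m\le q_iG_i(I)/\nu(I)$. Identifiability gives $\limsup u_i/m\le\pi_i$.

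Fix $\epsilon\in(0,1)$ and a Borel set $\Gamma$ with $G_i(\Gamma)>0$. Choose a compact $\Gamma_0\subseteq\Gamma$ with $G_i(\Gamma_0)>(1-\epsilon)G_i(\Gamma)$. The cells that meet $\Gamma_0$ have total length tending to $\nu(\Gamma_0)$, and they eventually hold at least $(1-\epsilon)mq_iG_i(\Gamma)$ p-values. Thus
$$\limsup m^{-1}\widehat C_i\big((1-\epsilon)mq_iG_i(\Gamma)\big)\le\pi_i\nu(\Gamma).$$
This also holds trivially if $G_i(\Gamma)=0$.

By the Neyman–Pearson lemma, $C_i(x_i)$ is attained by a convex combination of two indicator functions. Convexity of $\widehat C_i$ then gives
$$\limsup m^{-1}\widehat C_i\big((1-\epsilon)mx_i\big)\le C_i(x_i).$$

Suppose that $\sum_iC_i(x_i)<(\alpha/\kappa)\sum_ix_i$. For small $\epsilon$, the number $z=(1-\epsilon)m\sum_ix_i$ eventually satisfies (4). Hence $\liminf R/m\ge(1-\epsilon)\sum_ix_i/\gamma$. Let $\epsilon\to0$ and $\sum_ix_i\to R^*(\alpha/\kappa)$ along sequences. ∎

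## Appendix B. Proof of Theorem 4

Under Assumption 1, $\mathbb EV_i$ is the expected sum of the lfdr values of the hypotheses rejected at site $i$. If the site has law $G_{t,\ell}$, every p-value off the atom has lfdr at least $\ell$. Therefore
$$\mathbb EV_i\ge\ell\,\big(\mathbb ER_i-mq_it/2\big). \tag{9}$$
Each comparison below involves finitely many networks. We pass to a subsequence of $m$ along which $\mathbb ER_i/m$ converges for every site in each of them.

**Proof of (a).** Suppose the efficiency is at least $\rho\in(0,1]$. For small $t>0$ define $\ell$ by $\ell(1-t)=\alpha-t^3$. Give site 1 the law $G_{t,\ell}$ and the share $q_1=t/(1+t)$. Give every other site the law $G_{0,\alpha+t^2}$.

Measure all masses in units of $q_1/2$. Site 1 then has total mass $2$ and an atom of mass $t$. The other sites together have mass $1/t$ at lfdr $\alpha+t^2$. Let $x$ and $y$ be the limiting discovery rates at site 1 and at the other sites together. Let $x'$ and $y'$ be these rates when site 1 flattens as in (5).

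After flattening, site 1 has mass $1$ at lfdr $\alpha-t^3$, so $R^*(\alpha)\ge1$ and $x'+y'\ge\rho$. Validity and (9) give $t^2y'\le t^3x'$, so $y'\le2t$. Since flattening does not pay,
$$x\ge x'\ge\rho-2t .$$

Without flattening, validity and (9) give $t^2y\le\ell t-(\ell-\alpha)x$. As $t\to0$, both $\ell t$ and $\ell-\alpha$ equal $\alpha t(1+o(1))$. Hence
$$y\le\frac\alpha t\big(1-\rho+o(1)\big).$$
The atom has surplus $\alpha t$, which pays for any mass below $\alpha/t$ at the other sites. Thus $R^*(\alpha)\ge\alpha/t$, and
$$\rho\,\frac\alpha t\le x+y\le2+\frac\alpha t\big(1-\rho+o(1)\big).$$
Letting $t\to0$ gives $\rho\le1-\rho$. ∎

**Proof of (b).** Put
$$\ell=\frac{\alpha}{(1+\tau)(1-\tau)^2}\le1,$$
and let $q_i=1/N$. Independently, each site is *sharp*, with law $G_{\tau,\ell}$, with probability $\tau$. Otherwise it is *flat*, with law $G_{0,\ell(1-\tau)}$. Write $\mathsf E$ for the average over the $2^N$ resulting networks. In each network let $x_i=2\lim\mathbb ER_i/m$, and put $X=\mathsf E\sum_ix_i$.

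*Incentives.* Fix the types of the other sites. By (5), $x_i$ is no larger when site $i$ is flat than when it is sharp. The types are independent, so
$$\mathsf E\sum_{i\text{ flat}}x_i\le(1-\tau)X .$$

*Validity.* By (9), a sharp site has false discovery mass at least $\ell(x_i-\tau/N)$ on this scale. A flat site has at least $\ell(1-\tau)x_i$. Averaging the validity condition gives
$$\alpha X\ \ge\ \ell\Big(X-\tau^2-\tau\,\mathsf E\sum_{i\text{ flat}}x_i\Big)\ \ge\ \ell\big((1-\tau+\tau^2)X-\tau^2\big).$$
Since $\alpha/\ell=1-\tau-\tau^2+\tau^3$, this reduces to $(2\tau^2-\tau^3)X\le\tau^2$. Thus
$$X\le\frac1{2-\tau}. \tag{10}$$

*The benchmark.* Let $n$ be the number of sharp sites, and put
$$\xi=\min\Big\{\frac n{\tau N},\ \frac{N-n}{(1-\tau)N}\Big\}.$$
On the same scale, an oracle can reject mass $\xi\tau^2$ from the atoms and mass $\xi(1-\tau)$ at lfdr $\ell(1-\tau)$ from the flat sites. When $\xi>0$, the null fraction of this selection is
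$$\frac{\ell(1-\tau)^2}{1-\tau+\tau^2}=\frac\alpha{1+\tau^3}=\frac\alpha\kappa .$$
Taking slightly less from the flat sites makes the fraction strictly smaller. Hence $2R^*(\alpha/\kappa)\ge\xi(1-\tau+\tau^2)$. Moreover,
$$\mathsf E(1-\xi)\le\frac{\mathsf E|n-\tau N|}{N\min(\tau,1-\tau)}\le\frac1{2\sqrt N\min(\tau,1-\tau)} .$$

*Conclusion.* Efficiency $\rho$ implies $X\ge\rho(1-\tau+\tau^2)\,\mathsf E\xi$. Combine this with (10) and the identity $(2-\tau)(1-\tau+\tau^2)=\gamma$ to obtain $\rho\le1/(\gamma\,\mathsf E\xi)$. ∎

## Appendix C. Proof of Proposition 5

A test applied to noisy p-values is a randomized test of the original ones, so $\widetilde C_i\ge C_i$. Since $C_i(q_i)=r_iq_i>\alpha q_i$, we have $a_i<q_i$ and $C_i(a_i)=\alpha a_i$. Convexity and $C_i'(0)\neq\alpha$ imply that $C_i(x)-\alpha x$ is negative on $(0,a_i)$ and positive on $(a_i,q_i]$.

For $x\le a_i$, let $\phi$ attain $C_i(x)$ and put $s=\int\phi\,d\nu$. Define a noise $Q_x$ as follows. Given a p-value $P$, report a uniform point of $[0,s]$ with probability $\phi(P)$, and a uniform point of $(s,1]$ otherwise. This kernel preserves $\nu$. For $x>0$, the reported curve is linear on $[0,x]$ with slope $C_i(x)/x$.

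*Payoffs in equilibrium.* If $0<x<a_i$, this slope is below $\alpha$. Any feasible allocation that gives the site less than $x$ can then be enlarged, so $Q_x$ secures a payoff of at least $x$. In equilibrium, therefore, $x_i\ge a_i$ for all $i$.

It follows that each term $\widetilde C_i(x_i)-\alpha x_i$ is nonnegative, and positive if $x_i>a_i$. These terms sum to at most $0$. Hence $x_i=a_i$ for all $i$.

*Existence.* Let every site $l$ use $Q_{a_l}$. Then $\widetilde C_l(x)\ge\alpha x$ for all $x$, with equality on $[0,a_l]$. Whatever site $i$ reports, the other sites supply no surplus, so feasibility forces $x_i\le a_i$. Without a deviation, the allocation $(a_l)_l$ is feasible and hence optimal. No site gains by deviating. ∎

## References

N. Anari, G. Goel and A. Nikzad. Mechanism design for crowdsourcing: an optimal $1-1/e$ competitive budget-feasible mechanism for large markets. *FOCS*, 2014.

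P. H. Au and K. Kawai. Competitive information disclosure by multiple senders. *Games and Economic Behavior*, 119:56–78, 2020.

M. L. Balinski and H. P. Young. *Fair Representation*. Yale University Press, 1982.

S. Banerjee, K. Munagala, Y. Shen and K. Wang. The price of competitive information disclosure. arXiv:2504.10459, 2025.

S. Bates, M. I. Jordan, M. Sklar and J. A. Soloff. Incentive-theoretic Bayesian inference for collaborative science. arXiv:2307.03748, 2023.

Y. Benjamini and Y. Hochberg. Controlling the false discovery rate: a practical and powerful approach to multiple testing. *Journal of the Royal Statistical Society B*, 57:289–300, 1995.

T. T. Cai and W. Sun. Simultaneous testing of grouped hypotheses: finding needles in multiple haystacks. *Journal of the American Statistical Association*, 104:1467–1481, 2009.

B. Chugg, M. I. Jordan and A. Ramdas. Strategic multi-agent resource allocation via statistical contracts. arXiv:2610.18336, 2026.

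E. Kamenica and M. Gentzkow. Bayesian persuasion. *American Economic Review*, 101:2590–2615, 2011.

S. Mostow, N. Ignatiadis and D. Xiang. A minimally adaptive Support Line procedure. arXiv:2611.37773, 2026.

Y. Nie and Y. Wu. Large-scale multiple testing: fundamental limits of false discovery rate control and compound oracle. arXiv:2302.06809, 2023.

M. Pournaderi. Finite-sample FDR control for greedy aggregation over networks. arXiv:2609.14170, 2026.

M. Pournaderi and Y. Xiang. On large-scale multiple testing over networks: an asymptotic approach. *IEEE Transactions on Signal and Information Processing over Networks*, 9:442–457, 2023.

Y. Rinott. Multivariate majorization and rearrangement inequalities with some applications to probability and statistics. *Israel Journal of Mathematics*, 15:60–77, 1973.

F. C. Shi, M. J. Wainwright and S. Bates. Instance-adaptive hypothesis tests with heterogeneous agents. arXiv:2510.21178, 2025.
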